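# Rényi Privacy-Utility Trade-Off near an Independent Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the Rényi differential privacy loss can be when a database of $n$ records is released with expected Hamming distortion $tn$ and its prior is at most $e^{\Delta}$ times an i.i.d. distribution. The finite alphabet, the full-support i.i.d. reference and $t>0$ are fixed, and $t$ is below the per-record distortion of the best constant output under the reference. For every order $\alpha>1$ and $1\le\Delta\le cn$, with $c$ a small constant, the least loss over all such priors is of order $e^{-\Theta(\Delta/\alpha)}+\alpha/(\alpha+\Delta)^2$. At a fixed order it is therefore $\Theta(\Delta^{-2})$. In two regimes we find the exact constants in terms of $\beta$, the local privacy-distortion function of pure differential privacy. If $\alpha\gg\log\log n$ and $1\le\Delta\ll n$, the least loss is $\beta e^{-\Delta/(\alpha\beta)}+o(1)$. If $(\log\log n)^2\ll\Delta\ll n$, the least zero-concentrated privacy parameter is $(1+o(1))\beta^2/(2\Delta)$.

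**Index Terms:** Privacy-utility trade-off, Rényi differential privacy, concentrated differential privacy, Hamming distortion, correlated data

## I. Introduction

Records collected from many people are seldom exactly independent, and an observer often knows something about them before any release. A privacy guarantee should keep its meaning under such small departures from the model.

Differential privacy [2] limits the likelihood ratio between neighboring databases at every output. Rényi differential privacy [3] limits one moment of this ratio, and zero-concentrated differential privacy (zCDP) [4] limits all of its moments. The privacy-distortion function of a notion is the least privacy loss compatible with a given distortion. Read in reverse, it says how accurately a private release lets anyone reconstruct the data.

For pure differential privacy and Hamming distortion, this function was studied by Wang et al. [5] and Kalantari et al. [6]. Zhong and Bu [1] treated seven notions and gave a closed form for pure privacy in the local, one-record case. For Rényi privacy on $n$ records, their upper bound [1, Theorem 6(5)] is the loss of randomized response, whatever the prior. At distortion proportional to $n$, their lower bound is zero unless the order $\alpha$ grows linearly in $n$. We ask how far these bounds can be improved for priors that are at most $e^\Delta$ times an i.i.d. distribution.

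The strongest many-record reconstruction bounds that we know assume independent records: see Steinke et al. [7] and Swanberg et al. [8]. For uniform bits, a change of measure in [7] gives a Rényi lower bound of about $\beta-(\Delta+\log n)/(\alpha-1)$. This is void at fixed orders, and void at every order once $\Delta\ge\alpha\beta$. The Rényi and zCDP bounds in [9], [10] concern a single target record. In the other direction, De [11] and Rogers et al. [12] showed that approximate differential privacy can reveal a great deal under a non-product prior. The example in [12] is the closest to ours. It decodes a database conditioned on its syndrome in a linear code, and the syndrome length carries a factor $\log n$. Our examples already work for constant $\Delta$.

With the alphabet, the reference distribution and the distortion rate fixed, we prove the following.

1. For all $\alpha>1$ and $1\le\Delta\le cn$, we give a lower bound and an example that match up to constants, including a constant in one exponent (Theorem 5). At fixed order, both are $\Theta(\Delta^{-2})$.
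2. For $\alpha\gg\log\log n$ and $1\le\Delta\ll n$, the best possible lower bound is $\beta e^{-\Delta/(\alpha\beta)}+o(1)$ (Theorem 8(1)).
3. For zCDP and $(\log\log n)^2\ll\Delta\ll n$, it is $(1+o(1))\beta^2/(2\Delta)$ (Theorem 8(2)).

Several ingredients are borrowed. The lower bound enlarges a set of inputs, as in blowing-up arguments [13], and sums privacy inequalities over successive layers, as in [1], [5]. The examples use correlated sampling [14], [15], which was applied to private algorithms in [16]. They also use list-size estimates for random codes [17] and an exponential mechanism [18] scored by distance to a set, in the spirit of [19].

Section II fixes notation. Section III treats all orders, Section IV obtains the exact constants, and Section V concludes. Three lemmas are proved in the Appendix.

## II. Preliminaries

Let $\mathcal X=\{1,\dots,m\}^n$ with $m\ge2$. A mechanism is a conditional distribution $Q(y|x)$ from $\mathcal X$ to $\mathcal X$. It is *local* if $n=1$. Logarithms are natural.

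### A. Distortion Measure

Write $d$ for Hamming distance and $B(x,R)=\{y:d(x,y)\le R\}$. Two databases are neighbors if they are at distance one.

**Definition 1.** A mechanism $Q$ is $(P,D)$-*valid* if $\mathbb E_{P,Q}[d(X,Y)]\le D$.

Throughout, we fix a full-support distribution $P_0$ on $\{1,\dots,m\}$ and a number $t$ with $0<t<1-\max_aP_0(a)$. We put $\mu=P_0^{\otimes n}$. Positive constants $c,C,C_1,\dots$ depend only on $P_0$ and $t$, and $c,C$ may change from line to line.

### B. Notions of Privacy

**Definition 2.** In each item, $x,x'$ range over neighbors.

(1) $Q$ is $(s,\delta)$-DP if $Q(S|x)\le e^sQ(S|x')+\delta$ for every event $S$. It is $s$-DP if this holds with $\delta=0$.

(2) For $\alpha>1$, the Rényi loss is $\epsilon_{\alpha,DP}(Q)=\max_{x,x'}D_\alpha(Q(\cdot|x)\Vert Q(\cdot|x'))$, where
$$D_\alpha(U\Vert U')=\frac1{\alpha-1}\log\sum_yU(y)^\alpha U'(y)^{1-\alpha}.$$

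(3) The zCDP parameter is $\rho(Q)=\sup_{\alpha>1}\epsilon_{\alpha,DP}(Q)/\alpha$.

We use the standard facts that $D_\alpha$ is nondecreasing in $\alpha$ and does not increase under post-processing [20].

Let $\beta$ be the least $b$ for which some $b$-DP local mechanism is $(P_0,t)$-valid. If $D^{(k)}$ is the sum of the $k$ smallest values of $P_0$, then [1, Theorem 13] gives
$$\beta=\min_{1\le k<m,\ D^{(k-1)}<t}\ \log\frac{(m-k)(1-t)}{t-D^{(k-1)}}.$$
Our proofs use only the definition of $\beta$.

### C. Priors near an Independent Prior

**Definition 3.** The *deficiency* of a prior is $\Delta(P)=\log\max_xP(x)/\mu(x)$. Let
$$F_\alpha(\Delta)=\inf_{P,Q}\epsilon_{\alpha,DP}(Q),\qquad F_{\rm z}(\Delta)=\inf_{P,Q}\rho(Q),$$
where $P$ ranges over full-support priors with $\Delta(P)\le\Delta$, and $Q$ over $(P,tn)$-valid mechanisms.

Thus $F_\alpha(\Delta)$ is the best lower bound on the Rényi privacy-distortion function that holds for all priors of deficiency at most $\Delta$. For uniform $P_0$, we have $\Delta(P)=\log(m^n\eta)$, where $\eta=\max_xP(x)$ is the parameter in [1, Theorem 6(7)]. Taking $P=\mu$ and an optimal local mechanism on each record shows that $F_\alpha(\Delta)\le\beta$.

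**Lemma 4.** (1) We have $0<\beta<\infty$. For $0\le b<\beta$, the minimum distortion of $b$-DP local mechanisms under $P_0$ exceeds $t$. For $b>\beta$, it is less than $t$.

(2) Let $\epsilon=\epsilon_{\alpha,DP}(Q)$. Then $Q$ is $(s,e^{-(\alpha-1)(s-\epsilon)})$-DP for every $s\ge0$. If $\epsilon\le1/\alpha$, then $Q$ is also $(0,2\sqrt{\epsilon/\alpha})$-DP.

The proof is in Appendix A.

## III. Global Privacy at Every Order

**Theorem 5.** There are $c,C>0$ such that, for all $\alpha>1$ and $1\le\Delta\le cn$,
$$c\left[e^{-C\Delta/\alpha}+\frac{\alpha}{(\alpha+\Delta)^2}\right]\le F_\alpha(\Delta)\le C\left[e^{-c\Delta/\alpha}+\frac{\alpha}{(\alpha+\Delta)^2}\right].$$
The upper bound is achieved with a prior satisfying $c\mu\le P\le e^\Delta\mu$.

The proof rests on two lemmas. The first supplies the examples.

Given $b>\beta$, use Lemma 4 to choose a $b$-DP local mechanism $W_0$ with distortion $t'<t$. Put
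$$W=W_0^{\otimes n},\qquad \omega=(t-t')/8,\qquad R=(t-4\omega)n.$$
For $n$ larger than some $n_0(b)$, the law of large numbers gives $\Pr_{\mu,W}[d(X,Y)\le R]\ge1/2$.

A *cluster family* consists of sets $A_y\subseteq B(y,R)$, $y\in\mathcal X$, some of which may be empty. Write
$$A=\bigcup_yA_y,\qquad d_y(z)=d(z,A_y),\qquad N_k(z)=\#\{y:d_y(z)\le k\}.$$
Indices of empty clusters are ignored.

**Lemma 6.** Let $b>\beta$, $n>n_0(b)$, and let $j\ge1$ be an integer.

(1) With $\kappa=2b+1$, some cluster family has $\mu(A)\ge e^{-2bj-6}$ and $N_{j+i}(z)\le e^{\kappa i}$ for all $z$ and all integers $i\ge0$.

(2) With $L=5+\log(mn)$, some cluster family has $\mu(A)\ge e^{-bj-3}$ and $N_{j+i}(z)\le L(j+i+1)e^{bi}$ for all $z$ and all integers $i\ge0$.

The proof is in Appendix B. From a family and a positive nonincreasing function $g$, we form the prior $P=(1-\omega)\mu(\cdot|A)+\omega\mu$ and the mechanism
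$$Q(y|z)=\frac{g(d_y(z))}{Z(z)},\qquad Q(\bot|z)=\frac1{Z(z)},\qquad Z(z)=1+\sum_yg(d_y(z)).\tag{1}$$
The extra symbol $\bot$ is finally replaced by a fixed database, which cannot increase the privacy loss.

This prior satisfies $P\ge\omega\mu$ and $\Delta(P)\le\log(1/\mu(A))$. Suppose that $\ell\le2\omega n$ and that every input in $A$ yields an output within distance $R+\ell$, except with probability $\omega$. Then $Q$ is $(P,tn)$-valid, because
$$\mathbb E_{P,Q}[d(X,Y)]\le R+\ell+2\omega n\le tn.\tag{2}$$

The second lemma reduces the global problem to local pure privacy.

**Lemma 7.** For each $b\in(0,\beta)$ there is $c_b\in(0,1)$ with the following property. Let $j$ be an integer with $1\le j\le c_bn$, let $\Delta(P)\le bj$, and let $Q$ be $(P,tn)$-valid. Suppose that $Q$ is $(s_i,\delta_i)$-DP, with $0\le s_i\le b$ and $\delta_i\ge0$, for $i=0,\dots,j$. Then
$$\sum_{i=0}^j\delta_ie^{\psi_i}\ge c_b,\qquad\text{where }\psi_i=s_0+\dots+s_{i-1}.$$

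The proof is in Appendix C.

*Proof of Theorem 5.*

**(1) Upper bound.** Take $b=2\beta$ and suppose first that $\alpha\ge2$. Put $G=2/\omega$ and $\bar s=4(\kappa+1)$, and let $0<\sigma\le1/G$.

*1.1) The weights.* Define
$$s(u)=\min\Big\{\sigma e^{u/4},\ \sigma+\frac{u}{4\alpha},\ \bar s\Big\},\qquad \psi_0=0,\qquad\psi_{k+1}=\psi_k+s(\psi_k).$$
Let $j\ge1$ be the first index with $s(\psi_j)=\bar s$. All later increments equal $\bar s$. Each earlier step uses one of the first two terms of the minimum.

A step that uses the first term lowers $e^{-\psi/4}$ by at least $\frac\sigma4e^{-\bar s/4}$. There are at most $4e^{\bar s/4}/\sigma$ such steps. A step that uses the second term multiplies $\sigma+\psi/(4\alpha)$ by $1+1/(4\alpha)$, and occurs only while this quantity is below $\bar s$. There are at most $1+8\alpha\log(\bar s/\sigma)$ such steps. Hence
$$j\le C_1\big(1/\sigma+\alpha\log(1/\sigma)\big).\tag{3}$$
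Use (1) with $g(k)=Ge^{-\psi_k}$ and the family of Lemma 6(1).

*1.2) Distortion.* If $x\in A_y$, then $y$ has weight $G$. All other clusters are farther than $j$ from $x$, so their total weight is at most
$$Ge^{-\psi_j}\sum_{i\ge1}e^{(\kappa-\bar s)i}\le Ge^{-\psi_j}\le1.$$
The last step uses $e^{\psi_j/4}\ge\bar s/\sigma\ge G$. The output is thus $y$ except with probability $2/G=\omega$, and (2) applies with $\ell=0$.

*1.3) Privacy.* Fix neighbors $z,z'$, and let $u_y=\psi_k$ for $k=\min\{d_y(z),d_y(z')\}$. By Lemma 6(1),
$$\sum_ye^{-u_y/4}\le2\sum_{i\ge0}e^{\kappa i-(\kappa+1)i}\le4.$$
The weight of $y$ changes between $z$ and $z'$ by at most $Ge^{-u_y}s(u_y)\le G\sigma e^{-u_y/4}$. Since $Z\ge1$, this gives $|\log(Z(z)/Z(z'))|\le4G\sigma$.

Put $H=1+4G$, $v=H\alpha\sigma$ and $r_y=Q(y|z)/Q(y|z')$. Then $\alpha|\log r_\bot|\le v$, and for $y\ne\bot$,
$$\alpha|\log r_y|\le\min\{ve^{u_y/4},\ v+u_y/4\},\qquad Q(y|z')\le Ge^{-u_y}.$$
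The function $\varphi(r)=r^\alpha-1-\alpha(r-1)$ satisfies
$$\varphi(e^w)\le e^{\alpha w}-1-\alpha w\le\tfrac12(\alpha w)^2e^{\alpha|w|}.$$
Writing $D_\alpha$ for the divergence between the two output laws, we obtain
$$e^{(\alpha-1)D_\alpha}-1=\sum_yQ(y|z')\varphi(r_y)\le\frac{v^2e^v}2\Big(1+G\sum_{y\ne\bot}e^{-u_y/4}\Big)\le\frac H2v^2e^v.$$
So $(\alpha-1)D_\alpha\le C\min\{v,v^2\}$, and therefore
$$\epsilon_{\alpha,DP}(Q)\le C\min\{\sigma,\alpha\sigma^2\}.\tag{4}$$

*1.4) Choice of $\sigma$.* Let $C_2=(4b+12)C_1$ and $\sigma=C_2/\Delta+e^{-\Delta/(C_2\alpha)}$. If $\sigma\le1/G$, then (3) gives $2bj+6\le\Delta$, so (4) bounds $F_\alpha(\Delta)$. If $\sigma>1/G$, the same bound follows from $F_\alpha\le\beta$, with $P=\mu$. In both cases
$$F_\alpha(\Delta)\le C\min\{1/\Delta,\alpha/\Delta^2\}+Ce^{-\Delta/(C_2\alpha)}.$$
For $\Delta\ge\alpha$, the minimum is at most $4\alpha/(\alpha+\Delta)^2$. For $\Delta<\alpha$, it is absorbed by the exponential term. For $1<\alpha<2$, use $F_\alpha\le F_2\le C/\Delta^2$.

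**(2) Lower bound.** Let $\Delta(P)\le\Delta$, let $Q$ be $(P,tn)$-valid, and write $\epsilon=\epsilon_{\alpha,DP}(Q)$. Take $b\in(0,\beta)$ and $j=\lceil\Delta/b\rceil$, and assume $j\le c_bn$.

*2.1)* If $\epsilon\le1/\alpha$, apply Lemma 7 with $s_i=0$ and $\delta_i=2\sqrt{\epsilon/\alpha}$. In all cases, this gives
$$\epsilon\ge\min\Big\{\frac1\alpha,\ \frac{c_b^2\,\alpha}{4(j+1)^2}\Big\}.\tag{5}$$

*2.2)* Next take $s_i=b(1-1/\alpha)^{j-i}$ and $\delta_i=e^{-(\alpha-1)(s_i-\epsilon)}$. Since $s_i=(\alpha-1)(s_{i+1}-s_i)$, we have $\psi_i=(\alpha-1)(s_i-s_0)$. Every term in Lemma 7 then equals $e^{-(\alpha-1)(s_0-\epsilon)}$, so
$$\epsilon\ge b\Big(1-\frac1\alpha\Big)^j-\frac{\log((j+1)/c_b)}{\alpha-1}.\tag{6}$$

*2.3)* Now set $b=\beta/2$. Then $j\le c_bn$ holds when $1\le\Delta\le cn$, and (5) gives $\epsilon\ge c\alpha/(\alpha+\Delta)^2$. Put $\lambda=\Delta/\alpha$ and $\tau=2/b$, and let $\alpha_0\ge2$ be a large constant.

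Suppose that $\alpha\ge\alpha_0$ and $e^{-\tau\lambda}\ge\alpha^{-1/2}$. The first term in (6) is at least $be^{-1-\tau\lambda}$. The second is $O((\log\alpha)/\alpha)$, since $j=O(\alpha\log\alpha)$. Hence $\epsilon\ge ce^{-\tau\lambda}$.

In every other case $e^{-2\tau\lambda}\le\alpha_0/\alpha$, and so
$$e^{-3\tau\lambda}\le\frac{\alpha_0}{\alpha}e^{-\tau\lambda}\le\frac{C}{\alpha(1+\lambda)^2}=\frac{C\alpha}{(\alpha+\Delta)^2}.$$
Thus $\epsilon\ge c\,[e^{-3\tau\lambda}+\alpha/(\alpha+\Delta)^2]$ in all cases. ∎

## IV. Exact Asymptotics

**Theorem 8.** Let $n\to\infty$ with $1\le\Delta=o(n)$.

(1) (Rényi differential privacy) If $\alpha/\log\log n\to\infty$, then
$$F_\alpha(\Delta)=\beta\exp\Big(-\frac{\Delta}{\alpha\beta}\Big)+o(1).$$

(2) (Zero-concentrated differential privacy) If $\Delta/(\log\log n)^2\to\infty$, then
$$F_{\rm z}(\Delta)=(1+o(1))\frac{\beta^2}{2\Delta}.$$

### A. A Mechanism with Prescribed Tails

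Keeping the clusters apart costs a factor two in Lemma 6(1). To avoid it, we allow short lists of nearby clusters, as in Lemma 6(2).

**Lemma 9.** Let $b>\beta$, $n>n_0(b)$ and $0<\sigma\le1$. Let $\ell,k\ge1$ be integers and put $j=\ell+k$. Take numbers $s_i\ge0$ with $s_i=b+\sigma$ for $i\ge k$, and put $\psi_i=s_0+\dots+s_{i-1}$. Suppose that $\ell\le2\omega n$ and
$$\zeta:=4L(j+1)\sigma^{-2}e^{-\sigma\ell/2}\le\min\{\sigma,\omega/2\}.$$
Then there are a full-support prior $P$ with $\Delta(P)\le bj+3$ and a $(P,tn)$-valid mechanism of the form (1) with the following property. For any neighbors $z,z'$, the outputs split into sets $O,O_0,\dots,O_k$ such that, with $r_y=Q(y|z)/Q(y|z')$:

(a) $|\log r_y|\le3\sigma$ on $O$, and both $Q(O|z)$ and $Q(O|z')$ are at least $1-\zeta$;

(b) $|\log r_y|\le s_i+2\sigma$ on $O_i$, and $Q(O_i|z)\le\zeta e^{-\psi_i}$.

*Proof of Lemma 9.* Use the family of Lemma 6(2), with
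$$g(i)=e^{\sigma(\ell/2-i)}\quad(0\le i\le\ell),\qquad g(\ell+i)=e^{-\sigma\ell/2-\psi_i}\quad(i\ge0).$$
For every $z$ and $0\le i\le k$,
$$\sum_{y:\,d_y(z)\ge\ell+i}g(d_y(z))\le e^{-\sigma\ell/2-\psi_i}\sum_{p\ge0}N_{j+p}(z)e^{-(b+\sigma)p}\le\zeta e^{-\psi_i}.\tag{7}$$
Here we used $\sum_{p\ge0}(j+p+1)e^{-\sigma p}\le(j+1)(1-e^{-\sigma})^{-2}\le4(j+1)\sigma^{-2}$.

For $x\in A$, we have $Z(x)\ge e^{\sigma\ell/2}\ge1/\zeta$. By (7), the probability of $\bot$ or of an output with $d_y(x)\ge\ell$ is at most $2\zeta\le\omega$. So (2) applies.

Classify outputs by $k_y=\min\{d_y(z),d_y(z')\}$. Let $O$ contain $\bot$ and the outputs with $k_y<\ell$. Let $O_i$ contain those with $k_y=\ell+i$ for $i<k$, and let $O_k$ contain the rest. The mass bounds follow from (7) and $Z\ge1$.

Between $z$ and $z'$, a weight changes by a factor of at most $e^\sigma$ on $O$ and at most $e^{s_i}$ on $O_i$. Also
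$$Z(z')\le e^\sigma Z(z)+\zeta\le e^{2\sigma}Z(z),$$
and the same holds with $z,z'$ exchanged. This gives the bounds on $r_y$. ∎

### B. Proof of Theorem 8

For both upper bounds, fix $b>\beta$ and $0<\gamma<1/4$, and take
$$\ell=\lfloor\gamma\Delta/b\rfloor,\qquad k=\lfloor(1-2\gamma)\Delta/b\rfloor.$$
If $\Delta\to\infty$, then eventually $bj+3\le\Delta$ and $\ell\le2\omega n$.

**(1) Rényi differential privacy.** Passing to a subsequence, assume that $\Delta/\alpha\to\lambda\in[0,\infty]$. If $\lambda=\infty$, Theorem 5 gives $F_\alpha(\Delta)\to0$, as required. So let $\lambda<\infty$.

*1.1) Upper bound.* For $\lambda=0$, use $F_\alpha\le\beta$. For $\lambda>0$, apply Lemma 9 with $\sigma=\gamma$ and $s_i=(b+\sigma)(1-1/\alpha)^{k-i}$ for $i\le k$.

Since $\Delta\gg\log\log n$, we have $\zeta=O(\Delta\log n)e^{-\Omega(\Delta)}$ and $(k+1)\zeta\to0$. Also $\psi_i=(\alpha-1)(s_i-s_0)$ for $i\le k$. For large $n$, it follows that
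$$\sum_yQ(y|z)r_y^{\alpha-1}\le e^{3\sigma(\alpha-1)}+(k+1)\zeta e^{(\alpha-1)(s_0+2\sigma)}\le2e^{(\alpha-1)(s_0+3\sigma)}.$$
Therefore $\limsup F_\alpha(\Delta)\le(b+\gamma)e^{-(1-2\gamma)\lambda/b}+3\gamma$. Let $\gamma\downarrow0$ and $b\downarrow\beta$.

*1.2) Lower bound.* For each $b\in(0,\beta)$, inequality (6) gives $\liminf F_\alpha(\Delta)\ge be^{-\lambda/b}$. Let $b\uparrow\beta$.

**(2) Zero-concentrated differential privacy.**

*2.1) Upper bound.* Apply Lemma 9 with
$$\sigma=\frac\gamma{\sqrt\Delta},\qquad\rho_0=\frac{b+\sigma}{2k+1},\qquad s_i=(2i+1)\rho_0\quad(i\le k).$$
Then $\psi_i=\rho_0i^2$ for $i\le k$. Moreover $\zeta=O(\Delta^2\log n)e^{-\Omega(\sqrt\Delta)}$, so eventually $e(k+1)\zeta\le\sigma^2$.

Let $u=\alpha-1\ge1$. By (a), the two output laws conditioned on $O$ have log-ratio at most $3\sigma+2\zeta\le4\sigma$ in absolute value. Two laws whose log-ratio lies in $[-s,s]$ have $D_\alpha\le\alpha s^2/2$ [4]. Undoing the conditioning gives
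$$\sum_{y\in O}Q(y|z)r_y^u\le(1-\zeta)^{-u}e^{8\sigma^2u(u+1)}\le e^{9\sigma^2u(u+1)}.$$
By (b), together with $2iu-i^2\le u^2$ and $2\sigma u\le1+\sigma^2u^2$,
$$\sum_{y\notin O}Q(y|z)r_y^u\le\zeta\sum_{i=0}^ke^{-\rho_0i^2+u((2i+1)\rho_0+2\sigma)}\le\sigma^2e^{(\rho_0+\sigma^2)u(u+1)}.$$
Adding the two bounds shows that $D_\alpha\le(\rho_0+10\sigma^2)\alpha$ for all $\alpha\ge2$.

At $u=1$, their sum is at most $e^{18\sigma^2}+2\sigma^2\le e^{20\sigma^2}$ for large $n$. Hence $D_\alpha\le D_2\le20\sigma^2$ for $1<\alpha\le2$. Thus $\rho(Q)\le\rho_0+20\sigma^2$, and
$$\limsup\Delta F_{\rm z}(\Delta)\le\frac{b^2}{2(1-2\gamma)}+20\gamma^2.$$
Let $\gamma\downarrow0$ and $b\downarrow\beta$.

*2.2) Lower bound.* Fix $b\in(0,\beta)$, and put $j=\lceil\Delta/b\rceil$ and $\Lambda=\log(2(j+1)/c_b)$. Let $Q$ be valid for a prior of deficiency at most $\Delta$, and write $\rho=\rho(Q)$. For large $n$, Lemma 7 excludes $\rho=0$. We claim that
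$$\rho(2j+1)+2\sqrt{\rho\Lambda}>b.\tag{8}$$

Suppose not. For $0\le i\le j$, put $u_i=i+\sqrt{\Lambda/\rho}$ and $s_i=\rho(2u_i+1)\le b$. Lemma 4(2) at order $1+u_i$ shows that $Q$ is $(s_i,e^{-\rho u_i^2})$-DP. Since $\psi_i=\rho u_i^2-\Lambda$, the sum in Lemma 7 equals $(j+1)e^{-\Lambda}=c_b/2$. This contradiction proves (8).

As $\Lambda/j\to0$, inequality (8) gives $\rho\ge(1-o(1))b/(2j)=(1-o(1))b^2/(2\Delta)$. Let $b\uparrow\beta$. ∎

### C. Illustration of the Results

Let $P_0$ be uniform and let $\alpha$ be fixed. The upper bound of [1, Theorem 6(5)] is then a positive constant. For $1\le\Delta\le cn$, Theorem 5 shows that this bound can exceed the true privacy-distortion function by a factor of order $\Delta^2$, and by no more. The factor can be made arbitrarily large with priors that stay within constant factors of uniform as $n$ grows.

Pure privacy behaves differently on the same priors. Lemma 7 with $s_i=b$ and $\delta_i=0$ shows that its loss remains at least $\beta-o(1)$ whenever $\Delta=o(n)$.

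For a non-uniform reference, take the example $P_0=(0.4,0.3,0.2,0.1)$ of [1] with $t=0.3$. Then $\beta=\log7$. In the regimes of Theorem 8, the limiting Rényi loss halves whenever $\Delta/\alpha$ increases by about $1.35$, and the least zCDP parameter is about $1.89/\Delta$.

## V. Conclusion

For a fixed i.i.d. reference and distortion rate, we have matched lower bounds with examples for the Rényi privacy-distortion function of priors with deficiency $1\le\Delta\le cn$. The least loss stays of constant order while $\Delta=O(\alpha)$. For large $\alpha$ it then decays exponentially in $\Delta/\alpha$, and once $\Delta$ exceeds a constant multiple of $\alpha\log(2\alpha)$ it is of order $\alpha/\Delta^2$.

We have not determined the leading constant at fixed order, and we do not know whether the $\log\log n$ conditions in Theorem 8 are necessary. The extremal priors come from a random construction, and we make no claim that the mechanisms are efficient.

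## Appendix

### A. Basic Properties of Privacy

*Proof of Lemma 4.* (1) Randomized response shows that $\beta<\infty$. By compactness, $\beta$ is attained, and so is the minimum distortion at each level $b$. A $0$-DP mechanism has distortion at least $1-\max_aP_0(a)>t$. This proves $\beta>0$ and the claim for $b<\beta$.

Let $V$ be $\beta$-DP with distortion at most $t$. Its rows have a common support, which has at least two points because $t<1-\max_aP_0(a)$. For $\gamma>0$, define $V'(v|a)\propto V(v|a)e^{-\gamma\mathbf 1\{v\ne a\}}$. Then $V'$ is $(\beta+2\gamma)$-DP. No diagonal entry decreases, and those in the common support strictly increase. So $V'$ has distortion less than $t$.

(2) Let $r$ be the likelihood ratio for neighbors $x,x'$. Markov's inequality gives $Q(r>e^s|x)\le e^{-(\alpha-1)(s-\epsilon)}$, which implies the first claim, as in [3].

The second claim bounds total variation distance. For $\alpha<2$, it follows from Pinsker's inequality. For $\alpha\ge2$, we have $\varphi(r)\ge\frac{\alpha(\alpha-1)}2(r-1)_+^2$, with $\varphi$ as in Section III. Under $Q(\cdot|x')$,
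$$\mathbb E\varphi(r)\le e^{(\alpha-1)\epsilon}-1\le2(\alpha-1)\epsilon.$$
By the Cauchy–Schwarz inequality, the total variation distance $\mathbb E(r-1)_+$ is at most $2\sqrt{\epsilon/\alpha}$. ∎

### B. Cluster Families

*Proof of Lemma 6.* Put $h=2bj+4$ in case (1) and $h=bj+1$ in case (2). Draw independent uniform variables $T_y\in(0,1)$ for $y\in\mathcal X$, and let
$$K(z,u)=\#\{y:T_y\le e^{u-h}W(y|z)\}.$$
Call $x$ *good* if, for every integer $i\ge0$:

- in case (1), $K(x,2b(j+i))\le e^{\kappa i}$;
- in case (2), $K(z,b(j+i))\le L(j+i+1)e^{bi}$ for all $z\in B(x,j+i)$.

Define
$$A_y=\{x\in B(y,R):x\text{ is good and }T_y\le e^{-h}W(y|x)\}.$$

*The counts.* Let $k=j+i$ and suppose that $N_k(z)>0$. Then some good $x_0$ lies within distance $k$ of $z$. Every $y$ counted by $N_k(z)$ has a point of $A_y$ within $k$ of $z$, and hence within $2k$ of $x_0$. Since $W$ is $b$-DP,
$$N_k(z)\le\min\{K(z,bk),\ K(x_0,2bk)\}.$$
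The goodness of $x_0$ gives the required bound in each case.

*The measure.* Fix $x$, and take $y\in B(x,R)$ with $W(y|x)>0$. Let $\mathcal F_y$ be the event that $y$ is the only index counted by $K(x,0)$. These events are disjoint, and
$$\Pr(\mathcal F_y)\ge(1-e^{-h})e^{-h}W(y|x).$$
Given $\mathcal F_y$, the other variables $T_{y'}$ are independent and stochastically larger than uniform. So $K(z,u)\le1+K'$, where $K'$ is a sum of independent indicators with $\mathbb EK'\le e^{u-h}$.

In case (1), a violation at $i$ requires $K'\ge e^{\kappa i}/2$, while $\mathbb EK'\le e^{2bi-4}$. By Markov's inequality, the total probability of a violation is at most $2e^{-4}\sum_{i\ge0}e^{-i}<1/6$.

In case (2), $\mathbb EK'\le e^{bi}$. The bound $\Pr(K'\ge w)\le e^{2\mathbb EK'-w}$ shows that a violation at a given pair $(i,z)$ has probability at most $e^{-(L-3)(j+i+1)}$. There are at most $(mn)^{j+i}$ choices of $z$. The total probability is thus at most $\sum_{i\ge0}e^{-2(j+i+1)}<1/6$.

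Since $\frac56(1-e^{-1})>\frac12$, we obtain $\Pr(x\in A)\ge\frac12e^{-h}W(B(x,R)|x)$. Averaging over $x\sim\mu$ gives $\mathbb E\mu(A)\ge e^{-h}/4$. Some realization therefore has $\mu(A)\ge e^{-h-2}$. ∎

### C. Reduction to the Local Framework

*Proof of Lemma 7.* Suppose the lemma fails. Then there is a sequence of instances with $n\to\infty$, $j/n\to0$ and
$$\xi:=\sum_{i=0}^j\delta_ie^{\psi_i}\to0.$$
Fix $b'\in(b,\beta)$. By Lemma 4, there is $\gamma>0$ such that every $b'$-DP local mechanism has distortion greater than $t+\gamma$ under $P_0$. We shall construct one that does not.

In this proof, put
$$R=(t+\gamma)n,\qquad q=\frac{\gamma}{4(t+\gamma)},\qquad k=\lceil\sqrt{nj}\,\rceil,\qquad p_*=\min_aP_0(a).$$
Then $k/j\to\infty$ and $k/n\to0$. Extend the sequences by $(s_i,\delta_i)=(s_j,\delta_j)$ for $i>j$, and extend $\psi_i$ accordingly.

**1) Inputs that are released accurately.** Let $f_i(z)=Q(B(z,R+i)|z)$. Markov's inequality gives $\mathbb E_Pf_0\ge4q$, so $P(f_0\ge2q)\ge2q$.

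Call $x$ typical if each symbol frequency in $x$ is within $(j/n)^{1/4}$ of its value under $P_0$. By Hoeffding's inequality and $P\le e^{bj}\mu$, the atypical inputs have $P$-probability at most $2me^{bj-2\sqrt{nj}}\to0$. Let $\Gamma_0$ be the set of typical $x$ with $f_0(x)\ge2q$. Eventually $P(\Gamma_0)\ge q$, and so $\mu(\Gamma_0)\ge qe^{-bj}$.

Let $\Gamma_i$ be the set of points within distance $i$ of $\Gamma_0$. Each $z\in\Gamma_{i+1}$ is within distance one of some $z_0\in\Gamma_i$. Since $B(z_0,R+i)\subseteq B(z,R+i+1)$,
$$f_{i+1}(z)\ge e^{-s_i}(f_i(z_0)-\delta_i).$$
By induction, once $\xi\le q$, we have $f_i\ge(2q-\xi)e^{-\psi_i}\ge qe^{-\psi_i}$ on $\Gamma_i$ for all $i\le j$.

**2) One-record kernels.** Now draw $X\sim\mu$ and $Y\sim Q(\cdot|X)$, and let $J$ be an independent uniform coordinate. Define
$$\mathcal E_i=\{X\in\Gamma_i,\ d(X,Y)\le R+i\},\qquad M_i=\Pr(\mathcal E_i),$$
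$$w_i(v|a)=\Pr(\mathcal E_i,\ Y_J=v\mid X_J=a).$$
Step 1 gives
$$M_0\ge q^2e^{-bj},\qquad\mu(\Gamma_i)\le M_ie^{\psi_i}/q\quad(i\le j).\tag{9}$$

For all symbols $a,a',v$ and all $i\ge0$, we claim that
$$w_i(v|a)\le e^{s_i}w_{i+1}(v|a')+\delta_i\,\mu(\Gamma_i)/p_*.\tag{10}$$
Fix $J$ and the other coordinates of $X$, whose joint law does not depend on $X_J$. Let $z,z'$ be the completions with $a,a'$ in position $J$. If $z\in\Gamma_i$, then $z'\in\Gamma_{i+1}$, and
$$\{y\in B(z,R+i):y_J=v\}\subseteq\{y\in B(z',R+i+1):y_J=v\}.$$
Apply $(s_i,\delta_i)$-DP to the smaller set and average. Since $\Pr(X\in\Gamma_i\mid X_J=a)\le\mu(\Gamma_i)/p_*$, this proves (10).

**3) Averaging the kernels.** Put
$$\pi_i=e^{\psi_i-b'i},\qquad M=\sum_{i=0}^k\pi_iM_i,\qquad V=\frac1M\sum_{i=0}^k\pi_iw_i.$$
We have $\pi_ie^{s_i}=e^{b'}\pi_{i+1}$. Multiplying (10) by $\pi_i$ and summing over $i<k$ gives
$$V(v|a)\le e^{b'}V(v|a')+\frac{\pi_k}M+\frac1{p_*M}\sum_{i<k}\pi_i\delta_i\mu(\Gamma_i).\tag{11}$$

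The error terms tend to zero, for the following reasons.

- We have $\pi_k\le e^{-(b'-b)k}$ and $M\ge M_0\ge q^2e^{-bj}$. Since $k/j\to\infty$, it follows that $\pi_k/M\to0$.
- By (9), the terms with $i\le j$ sum to at most $\xi M/q$.
- For $i>j$, we have $\pi_i\delta_i\le\xi e^{-bj}e^{-(b'-b)(i-j)}$. These terms sum to $O(\xi M)$.

**4) The limit.** All points of $\Gamma_k$ have symbol frequencies within $(j/n)^{1/4}+k/n=o(1)$ of $P_0$. Uniformly in $i\le k$, it follows that
$$\sum_vw_i(v|a)=\frac{\Pr(\mathcal E_i,\ X_J=a)}{P_0(a)}=(1+o(1))M_i.$$
So each row sum of $V$ tends to one. Moreover,
$$\sum_aP_0(a)\sum_{v\ne a}w_i(v|a)=\Pr(\mathcal E_i,\ X_J\ne Y_J)\le\frac{R+k}nM_i.$$
A limit point of the $m\times m$ matrices $V$ is therefore a local mechanism with distortion at most $t+\gamma$. By (11), it is $b'$-DP. This contradicts the choice of $\gamma$. ∎
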